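# On the number of classes that can be separated in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-distance classifiers MDist and MDist1 achieve perfect classification when the dimension $d$ grows and the number of classes $J$ is fixed. We ask what survives when $J$ also grows. We consider equally likely classes with bounded moments, weak dependence in a second-order sense, and pairwise separation at least a small constant $\delta$. The two classifiers remain perfect if $J=o(d)$. In the worst case no classifier extends this range, even if it knows the class distributions. For larger $J$, the best worst-case accuracy falls in steps located at the integer powers of $d$. If $d^k\ll J\ll d^{k+1}$, it lies asymptotically between $(c\delta)^k$ and $(C\delta)^k$ for absolute constants $c$ and $C$. The impossibility result uses pairwise independent binary variables. The matching classifier is distance-based, and its training sample size per class depends only on $k$ and $\delta$.

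## 1 Introduction

In high-dimension, low-sample-size (HDLSS) classification, distances between observations tend to concentrate around constants (Hall et al., 2005). This can ruin the nearest neighbor (NN) classifier, but it can also be exploited. Chan and Hall (2009) corrected the distances for scale (the CH classifier), and Dutta and Ghosh (2016) used distances as features. Ghosh et al. (2024) modified the scale correction (the MCH classifier) and introduced MDist and MDist1. These represent an observation by its minimum $\ell_2$ or $\ell_1$ distances from the $J$ classes, and then apply the 1-NN rule in $\mathbb R^J$. Under moment and weak correlation assumptions, their error tends to zero as $d\to\infty$ with only two training observations per class. MDist requires a difference in location or scale, and MDist1 requires a positive average coordinate-wise energy distance.

These theorems keep $J$ fixed. Having few observations per class is, however, typical of problems with very many classes. Since $\mathbb R^d$ has room for exponentially many separated classes, one might expect the theorems to extend a long way. A simple example shows otherwise.

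**Example 1:** *Let $d=2^m-1$. For $y\in\mathbb F_2^m$, put $h_y=((-1)^{\langle s,y\rangle})_{s\ne0}$. There are $J=d+1$ classes, and an observation from class $y$ is $(h_y+h_t)/2$, where $t$ is uniform on $\mathbb F_2^m$.*

The measurement variables are bounded and pairwise independent, and any two class means are at squared distance at least $d/2$. Yet the observation is symmetric in $y$ and $t$. With equal priors, even the Bayes classifier has accuracy at most $1/2+1/(2J)$.

This example leaves two candidates for the true class. We show that this is typical: for every polynomial number of classes, second-order assumptions suffice to reduce the candidates to a list whose length does not depend on $d$. Each further power of $d$ multiplies the necessary length by a factor of order $1/\delta$, where $\delta$ is the separation between classes.

Classification with a growing number of classes has been studied under specific models. Abramovich and Pensky (2019) treat Gaussian classes, and Moryoussef and Kipnis (2026) obtain a phase transition in a rare and weak feature model. In the Gaussian case, exponential tail bounds allow a union bound over a very large number of classes. Assumptions like those of Ghosh et al. (2024) give only Chebyshev's inequality, and the union bound stops at $J\asymp d$. We do not know of earlier results on the attainable accuracy beyond that point under such assumptions.

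Section 2 gives the assumptions and the range of validity of MDist and MDist1. Section 3 gives bounds that apply to all classifiers, and Section 4 constructs a classifier that matches them. Section 5 has some concluding remarks. The proofs are in the Appendix.

## 2 Minimum-distance classifiers with many classes

Let $F_1,\dots,F_J$ be distributions on $\mathbb R^d$, all of which may change with $d$. We have $n$ independent training observations from each class. The class of the test case $\mathbf Z$ is uniform on $\{1,\dots,J\}$. The *accuracy* of a classifier is its probability of being correct, taken over both the training sample and $\mathbf Z$.

Write $\sigma_j^2=\operatorname{trace}(\Sigma_j)/d$ and $\nu_{ij}^2=\|\mu_i-\mu_j\|_2^2/d$, where $\mu_j$ and $\Sigma_j$ are the mean and the dispersion matrix of $F_j$. For independent $\mathbf X,\mathbf X'\sim F_i$ and $\mathbf Y,\mathbf Y'\sim F_j$, the average coordinate-wise energy distance is
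$$e_{ij}=\frac1d\big(2E\|\mathbf X-\mathbf Y\|_1-E\|\mathbf X-\mathbf X'\|_1-E\|\mathbf Y-\mathbf Y'\|_1\big).$$
We treat the $\ell_1$ and $\ell_2$ distances together. Fix $p\in\{1,2\}$, $\kappa\ge1$ and $\delta\in(0,1]$, and assume the following.

- **(B1)** In every class, $E|X_q|^{2p}\le1$ for all $q$.
- **(B2)** In every class, $\operatorname{Var}\big(\sum_q g_q(X_q)\big)\le\kappa\sum_q\operatorname{Var}\big(g_q(X_q)\big)$ for all square-integrable $g_1,\dots,g_d$.
- **(B3)** For all $i\ne j$, we have $e_{ij}\ge\delta$ if $p=1$, and $\nu_{ij}^2+(\sigma_i^2-\sigma_j^2)^2\ge\delta$ if $p=2$.

These are uniform, quantitative versions of the hypotheses of Theorem 3 ($p=1$) and Theorem 2 ($p=2$) of Ghosh et al. (2024). Assumption (B2) holds with $\kappa=1$ for pairwise independent variables. More generally, it holds if the matrix of pairwise maximal correlations has row sums at most $\kappa$. Throughout, $\delta_0=10^{-5}$. We have not tried to optimize constants.

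Recall that the $l$-th feature used by MDist1 ($p=1$) and MDist ($p=2$) is the minimum $\ell_p$ distance to the training observations of class $l$. A training observation is left out when its own features are computed.

**Theorem 1.** *Let $n\ge2$ be fixed.*

*(a) If (B1)–(B3) hold and $J=o(d)$, then the accuracy of MDist1 (for $p=1$) or MDist (for $p=2$) tends to $1$.*

*(b) If $J/d\to\infty$ and $\log J=o(d)$, there are $J$ classes satisfying (B1)–(B3) for both values of $p$, with $\kappa=1$ and $\delta=\delta_0$, on which the accuracies of 1-NN, CH, MCH, MDist and MDist1 all tend to $0$.*

Part (a) is a quantitative form of the argument of Ghosh et al. (2024). Part (b) raises two questions. Can another classifier be perfect for larger $J$? If not, must its accuracy collapse in the same way?

## 3 Limits that apply to all classifiers

We allow a rule to return a list of classes. An ordinary classifier returns a list of length one.

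**Theorem 2.** *Let $\delta\le\delta_0$. In each part below, the classes have pairwise independent $\pm1$ coordinates and satisfy (B1)–(B3) for both values of $p$, with $\kappa=1$. The bounds hold even if the class distributions are known.*

*(a) Let $k\ge1$ be an integer with $k\log(d/\delta^2)\le d/800$. There is a problem with at most $(d/\delta^2)^k$ classes in which any list of length at most $L$ contains the true class with probability at most*
$$L\,(800\,\delta)^k+1/d.$$

*(b) For every $a>0$ there is $a'>0$ such that, for all large $d$, some problem with at most $ad$ classes has Bayes risk at least $a'$.*

So the range $J=o(d)$ in Theorem 1(a) cannot be improved by using more neighbors, other distances or more training data.

In the construction, a class is labeled by $k$ binary vectors, and the observation depends on each of them only modulo a common random subspace. Obtaining pairwise independence from linear algebra over a finite field is classical (see, e.g., Joffe, 1974). The use of linearity to create many confusable words is in the spirit of the list recovery bounds of Guruswami and Rudra (2006).

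## 4 Classification based on tensor powers of the class means

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix an integer $k\ge1$, and let $n\ge(C/\delta)^k$. There is a rule that always returns at most $(C/\delta)^k$ classes such that, if $J=o(d^{k+1})$, its list contains the true class with probability tending to $1$. The convergence is uniform over all problems satisfying (B1)–(B3). The rule depends on $k$ and $\delta$, and it uses the observations only through their $\ell_p$ norms and pairwise $\ell_p$ distances.*

Choosing a member of the list at random gives a classifier with accuracy at least $(\delta/C)^k-o(1)$. This holds in particular for the problems of Theorem 1(b) with $J=o(d^{k+1})$.

The following analogy explains the construction. Suppose that each class is a set, and that a test case is this set together with random extra elements. Suppose also that some tuple of elements of the true set has only $o(d)$ possible continuations among all the classes. The random elements then miss almost all of these continuations, so the test case reveals which of them belong to the true set. If there are $o(d^{k+1})$ classes, counting suggests that tuples of length at most $k$ suffice. We replace tuples by tensors and numbers of continuations by partial traces.

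### 4.1 Construction from the training sample

Lemma 1 in the Appendix gives an explicit map $\Psi$ from $\mathbb R^d$ into a real separable Hilbert space $H$. We write $|\cdot|$ for the norm in $H$ and in its tensor powers, with $H^{\otimes0}=\mathbb R$. Set
$$\gamma=\frac{\sqrt\delta}{36},\qquad \varepsilon=\frac\gamma{12},\qquad \beta=\frac{\varepsilon^k}{8k},\qquad \theta=\frac{\varepsilon^k}4,\qquad T=\frac8{\gamma^2}\log\frac4{\theta^2}.$$
Let $\bar x_l$ be the average of $\Psi$ over the first $n_0=\lceil9/\beta^2\rceil$ training observations of class $l$. Call $l$ *eligible* if $|\bar x_l|\le1$ and $|\bar x_l-\bar x_{l'}|\ge2\gamma$ for all $l'\ne l$.

For a finite-rank positive operator $P$ on $H^{\otimes i}\otimes H$, let $\operatorname{ptr}P$ be its partial trace over the last factor. Thus
$$\langle(\operatorname{ptr}P)c,c\rangle=\sum_a\langle P(c\otimes e_a),c\otimes e_a\rangle$$
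for any orthonormal basis $(e_a)$ of $H$. Put $D=J^{1/(k+1)}$ and define the following orthogonal projections.

- $P_{k+1}$ projects onto the span of the tensors $\bar x_l^{\otimes(k+1)}$ of the eligible classes.
- For $i=k,\dots,0$, $P_i$ is the spectral projection of $\operatorname{ptr}P_{i+1}$ for the interval $(D,\infty)$.
- For $0\le i\le k$, put $A_i=((I-P_i)\otimes I)P_{i+1}$. Then $G_i$ is the spectral projection of $A_iA_i^*$ for the interval $[\varepsilon^{2i+2},\infty)$.

Let $K_i$ be the range of $I-P_i$. The range of $G_i$ lies in $K_i\otimes H$.

The *level* of an eligible class $l$ is the largest $i\le k$ with $|(I-P_i)\bar x_l^{\otimes i}|\ge\varepsilon^i$. It exists by Lemma 2. For this $i$, let $b_l$ be the unit vector in the direction of $(I-P_i)\bar x_l^{\otimes i}$.

Finally, for $x,z\in H$, define an operator $Q_i(x,z)$ on $K_i$ by
$$\langle Q_i(x,z)c,c'\rangle=\langle G_i(c\otimes z),c'\otimes x\rangle.$$
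It is bilinear in $(x,z)$, has norm at most $|x||z|$, and has adjoint $Q_i(z,x)$. Also, $0\le Q_i(u,u)\le|u|^2I$.

The passage from $P_{i+1}$ to $P_i$ resembles the high-degree step in the sunflower lemma (Erdős and Rado, 1960). The operators $Q_i$ play a role similar to the multiplication matrices used to solve polynomial systems (Auzinger and Stetter, 1988).

### 4.2 The list of candidate classes

Put $z=\Psi(\mathbf Z)$. If $|z|>1$, return the empty list.

Otherwise, consider an eligible class $l$ of level $i$, and write $Q=Q_i$. For $u\in H$, let $c=c_l(u)$ be the projection of $b_l$ onto the spectral subspace of $Q(u,u)$ for $[\,|u|^2-\gamma^2/8,\infty)$. Call $u$ a *witness* for $l$ if $|u|\le1$, $|u-\bar x_l|\le\beta$, and

- **(W1)** $\langle c,z^{\otimes i}\rangle\ge\theta$;
- **(W2)** $|e^{TQ(z,u)}e^{-TQ(u,u)}c-c|\le\theta^2/8$;
- **(W3)** $|e^{TQ(x,z)}c-e^{TQ(x,u)}c|\le\theta^2/8$ for all $x$ with $|x|\le1$.

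The list consists of the eligible classes that have a witness. (This event is a projection of a Borel set, so it is universally measurable.)

The proof has two parts. With high probability, the population mean of $\Psi$ in the true class is a witness. For every $z$, conditions (W2) and (W3) force the vectors $c$ of different classes of the same level to be almost orthogonal, so that few of them can satisfy (W1).

### 4.3 The optimal worst-case accuracy

Let $\mathcal A(d,J,n)$ be the supremum, over all possibly randomized classifiers, of the infimum of the accuracy over problems with at most $J$ classes satisfying (B1)–(B3).

**Corollary.** *Fix $p\in\{1,2\}$, $\kappa\ge1$ and $\delta\le\delta_0$, and let $d\to\infty$.*

*(a) For $n\ge2$, we have $\mathcal A(d,J,n)\to1$ if and only if $J=o(d)$.*

*(b) If $k\ge1$ is a fixed integer, $J/d^k\to\infty$, $J/d^{k+1}\to0$ and $n\ge(C/\delta)^k$, then*
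$$(\delta/C)^k\le\liminf\mathcal A(d,J,n)\le\limsup\mathcal A(d,J,n)\le(800\,\delta)^k.$$

*(c) If $\log J/\log d\to\infty$, then $\mathcal A(d,J,n)\to0$ for every choice of $n$.*

## 5 Concluding remarks

Under (B1)–(B3), MDist and MDist1 are perfect throughout the range of $J$ in which any classifier can guarantee this. Beyond that range their accuracy can vanish, although a positive accuracy remains attainable for every polynomial number of classes. Its order changes at $d,d^2,d^3,\dots$.

These are worst-case statements for equal priors. Our examples are pairwise independent but not jointly independent, so they do not limit what is possible in product or Gaussian models. We have not determined the best constants or the behavior inside the windows $J\asymp d^k$. The rule of Section 4 establishes attainability, and we make no claim about its computational cost or its performance in moderate dimensions. It would be interesting to know whether two observations per class suffice in Theorem 3.

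## Appendix

**Proof of Theorem 1:** (a) For independent $\mathbf X\sim F_j$ and $\mathbf Y\sim F_l$, put $R=\|\mathbf X-\mathbf Y\|_p^p/d$ and $\tau_{jl}=ER\le4$. Apply (B2) to both terms of $\operatorname{Var}R=E\operatorname{Var}(R\mid\mathbf Y)+\operatorname{Var}E(R\mid\mathbf Y)$. This gives
$$\operatorname{Var}R\le\frac\kappa{d^2}\sum_q\operatorname{Var}\big(|X_q-Y_q|^p\big)\le\frac{16\kappa}d.\tag{1}$$
Let $\Phi$ be the feature vector divided by $d^{1/p}$, and put $\mathbf a_j=(\tau_{jl}^{1/p})_{l\le J}$.

For $p=1$, (1) gives $E(R^{1/p}-\tau_{jl}^{1/p})^2=O(1/d)$. The same holds for $p=2$ and $l\ne j$, because then $\tau_{jl}\ge\nu_{jl}^2+|\sigma_j^2-\sigma_l^2|\ge\delta$. For $p=2$ and $l=j$, this expectation is at most $E|R-\tau_{jj}|=O(d^{-1/2})$. Each feature is a minimum of at most $n$ such variables. So any test or training observation of class $j$ satisfies
$$E\|\Phi-\mathbf a_j\|_2^2=O(J/d+d^{-1/2})\to0.$$

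By (B3), $\max(\tau_{ij}-\tau_{ii},\tau_{ij}-\tau_{jj})\ge\delta/2$ for $i\ne j$. Hence $\mathbf a_i$ and $\mathbf a_j$ differ by at least $\delta/8$ in coordinate $i$ or coordinate $j$. By (1), a training observation of class $i$ deviates from $\mathbf a_i$ by more than $\delta/32$ in that coordinate with probability $O(1/d)$.

Therefore, with probability $1-O(J/d)$, all training features from classes other than $j$ are at least $3\delta/32$ away from $\mathbf a_j$. The features of $\mathbf Z\sim F_j$ and of a training observation of class $j$ are within $o_P(1)$ of $\mathbf a_j$. All bounds are uniform in $j$ and in the problem, which proves (a).

(b) Choose $m$ with $d/4<2^m\le d/2$, and put $A=2^{m-1}>d/8$. There are sign vectors $v_1,\dots,v_J$ of length $d-2^m$ whose pairwise Hamming distances $h_{il}$ are at least $d/8$, and which form a matrix of operator norm at most $\sqrt{2J}$.

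Indeed, random signs have both properties with probability tending to one. The first follows from Hoeffding's inequality and $\log J=o(d)$. For the second, a $J\times d$ random sign matrix has norm at most $\sqrt J+C'\sqrt d$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Consequently,
$$\sum_l(h_{jl}-h_{il})^2=\frac14\sum_l\langle v_j-v_i,v_l\rangle^2\le2dJ.\tag{2}$$

An observation from class $l$ is $\big(((-1)^{\langle s,t\rangle})_{s\in\mathbb F_2^m},\,v_l/100\big)$, where the *index* $t$ is uniform on $\mathbb F_2^m$. The coordinates are pairwise independent, $e_{ij}\ge1/200$ and $\nu_{ij}^2\ge1/20000$. So (B1)–(B3) hold. With $b=100^{-p}$, observations from classes $j,l$ with indices $t,t'$ are at $\ell_p$ distance
$$2\big(A\,\mathbf 1\{t\ne t'\}+bh_{jl}\big)^{1/p}.$$
We drop the factor $2$.

Let $\mathbf Z$ have class $j$ and index $t$. Let $N$ count the classes $l\ne j$ whose training sample contains the index $t$. This is a binomial variable, and $N=(1+o_P(1))\,nJ/(2A)\to\infty$. With probability tending to one, the following hold.

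- $J\le2NA$.
- No training observation of class $j$ has index $t$.
- At most $0.01N$ of these $N$ classes also contain a training index of class $j$. (Given the preceding event, the expected number of such classes is $O(J/d^2)$.)

Then $\mathbf Z$ is at squared Euclidean distance at least $A$ from its own class, and at most $8\cdot10^{-4}A$ from some other class. So 1-NN fails. CH and MCH subtract half the average within-class squared distance and distance, respectively. These corrections lie in $[0,A/2]$ and $[0,\sqrt A/2]$, so both fail too.

Now compare feature vectors. For any training observation of class $j$, there are at least $0.99N$ coordinates where its feature is at least $A^{1/p}$ and that of $\mathbf Z$ is at most $0.08A^{1/p}$. Their squared feature distance is thus at least $0.8NA^{2/p}$.

Take instead a training observation with index $t$ from a class $i\ne j$. Coordinates $i$ and $j$ contribute $O(A^{2/p})$ to its squared feature distance from $\mathbf Z$. For $p=1$, the other coordinates contribute at most $2b^2dJ\le32b^2NA^2$, by (2). For $p=2$, the classes containing $t$ contribute at most $Nbd\le8bNA$, and the rest at most $2b^2dJ/(4A)\le8b^2NA$. In both cases the total is at most $(0.01N+O(1))A^{2/p}$. So MDist and MDist1 fail. $\square$

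**Proof of Theorem 2:** (a) Let $r\ge2$ and $k\log(4^rd)\le d/800$. We construct at most $(4^rd)^k$ classes with separation $2^{-r}/192$, for which a list of length $L$ succeeds with probability at most
$$L\,2^{-(r-1)k}+1/d.\tag{3}$$
Part (a) then follows by taking the largest $r$ with $2^r\le1/(192\delta)$, since $4^r\le\delta^{-2}$ and $2^{-(r-1)}\le768\,\delta$.

*The classes.* Let $m$ be the least multiple of $r$ with $d_0=(2^m-1)/(2^r-1)\ge d$. Then $2^m\le4^rd$. View $\mathbb F_2^m$ as a vector space over $\mathbb F_{2^r}$. Its lines through zero are $d_0$ binary subspaces of dimension $r$ that partition the nonzero vectors.

Select $d$ of these subspaces, $S_1,\dots,S_d$. For each nonzero $s$, select a sign $\omega_s$ and bits $g_1(s),\dots,g_k(s)$. These selections are fixed below. The classes are indexed by $y=(y_1,\dots,y_k)\in(\mathbb F_2^m)^k$. Put
$$f_y(s)=\omega_s(-1)^{\sum_ag_a(s)\langle s,y_a\rangle}.$$

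To sample from class $y$, draw $t_1,\dots,t_{r-1}$ independently and uniformly from $\mathbb F_2^m$, and let $V$ be their binary span. Each $S_q\cap V^\perp$ has dimension at least one. Given $V$, choose nonzero vectors $s_q\in S_q\cap V^\perp$ independently and uniformly. Set $X_q=f_y(s_q)$.

*Pairwise independence.* For $q\ne q'$ we have $S_q\cap S_{q'}=\{0\}$. The restrictions of the functionals $\langle\cdot,t_i\rangle$ to $S_q$ and to $S_{q'}$ are therefore independent and uniform. So $s_q$ and $s_{q'}$ are independent. By symmetry, $s_q$ is uniform on $S_q\setminus\{0\}$.

*Ambiguity.* Adding an element of $V$ to any $y_a$ does not change $f_y$ on $V^\perp$. Given $V$ and the observation, the posterior distribution of $y$ is thus constant on cosets of $V^k$. No class has posterior probability above $|V|^{-k}$. Since $P(\dim V<r-1)\le2^{r-1-m}\le1/d$, we obtain (3).

*Separation.* For sign variables with means $\alpha$ and $\alpha'$, the energy distance is $(\alpha-\alpha')^2$. So $e_{yy'}=\nu_{yy'}^2$, and it suffices to bound the latter.

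Make all the selections uniformly at random. Fix $y\ne y'$, and take $a$ with $w=y_a-y'_a\ne0$. Exactly $2^{m-r}\ge d_0/2$ of the subspaces are not contained in $w^\perp$. By the inequality of Hoeffding (1963) for sampling without replacement, at least $d/4$ of these are selected, except with probability at most $e^{-d/8}$.

For such a subspace $S_q$, put
$$Y_q=\frac12\sum_{s\in S_q\setminus\{0\}}\big(f_y(s)-f_{y'}(s)\big).$$
A term vanishes if $s$ is orthogonal to all $k$ components of $y-y'$. The remaining $N\ge2^{r-1}$ terms of $Y_q$ are independent, each distributed as the average of two independent random signs. Hence $EY_q^2=N/2$ and $EY_q^4\le3(N/2)^2$. The Paley–Zygmund inequality gives $P(Y_q^2\ge N/4)\ge1/12$. On this event, the squared difference between the two means of $X_q$ is
$$4Y_q^2/(2^r-1)^2\ge2^{-r-1}.$$

Given the subspaces, these events are independent over $q$. By the Chernoff bound, at least $d/96$ of them occur, except with probability at most $e^{-d/384}$. In that case $\nu_{yy'}^2\ge2^{-r}/192$. There are fewer than $e^{d/400}/2$ pairs of classes, and each fails with probability at most $2e^{-d/384}$. So some selection works for all pairs.

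(b) Choose $h$ with $16\cdot3^{-h}\le a$. Apply the construction with $r=2$ and $k=1$ in dimension $d'=\lfloor d/3^h\rfloor$. It has at most $ad$ classes.

Identify each three-point set $S_q\setminus\{0\}$ with $\mathbb F_3$. For each observation, draw an independent uniform $\zeta\in\mathbb F_3^h$. Replace coordinate $q$ by the $3^h$ coordinates $f_y(s_q+\langle x,\zeta\rangle)$, $x\in\mathbb F_3^h$. Their arguments, over all pairs $(q,x)$, are uniform and pairwise independent. Fill the remaining coordinates with independent random signs.

The separation is at least $1/1536$ for large $d$. With probability $3^{-h}$ we have $\zeta=0$, and the new coordinates merely repeat the old ones. By (3), the Bayes risk is at least $3^{-h}(1/2-1/d')$. $\square$

**Lemma 1:** *For each $p\in\{1,2\}$ there is a map $\Psi:\mathbb R^d\to H$ such that $\langle\Psi(\mathbf x),\Psi(\mathbf y)\rangle$ is determined by $\|\mathbf x\|_p$, $\|\mathbf y\|_p$ and $\|\mathbf x-\mathbf y\|_p$, and the following holds under (B1)–(B3). For $\mathbf X\sim F_l$, put $u_l=E\Psi(\mathbf X)$, $w=\Psi(\mathbf X)-u_l$ and $v=\kappa/d$. Then*

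1. *$E|\Psi(\mathbf X)|^2\le1$ and $P(|\Psi(\mathbf X)|>1)\le4v$;*
2. *$E\langle f,w\rangle^2\le v|f|^2$ for all $f\in H$;*
3. *$|u_l-u_{l'}|\ge6\gamma$ for $l\ne l'$.*

**Proof:** For $p=1$ we use the standard embedding behind the energy distance (see, e.g., Baringhaus and Franz, 2004). Let $H=L^2(\mathbb R)^d$ and
$$\Psi(\mathbf x)_q(t)=\big(\mathbf 1\{t<x_q\}-\mathbf 1\{t<0\}\big)/\sqrt{4d}.$$
Then $\Psi(\mathbf 0)=0$ and $|\Psi(\mathbf x)-\Psi(\mathbf y)|^2=\|\mathbf x-\mathbf y\|_1/(4d)$. Hence $|u_l-u_{l'}|^2=e_{ll'}/8$. Also, $\langle f,\Psi(\mathbf X)\rangle$ is a sum of functions of single coordinates, with second moments at most $|f_q|^2E|X_q|/(4d)$. So (B2) gives item 2.

For $p=2$, let $\Psi(\mathbf x)=\frac12\big(\mathbf x/\sqrt d,\ \|\mathbf x\|_2^2/d\big)\in\mathbb R^{d+1}$. The $q$-th term of $\langle f,\Psi(\mathbf X)\rangle$ has second moment at most $f_q^2/(2d)+f_{d+1}^2/(2d^2)$, which gives item 2. Put $\alpha_l=E\|\mathbf X\|_2^2/d$. Since $|\sigma_l^2-\sigma_{l'}^2|\le|\alpha_l-\alpha_{l'}|+2\nu_{ll'}$, we get
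$$\delta\le9\big(\nu_{ll'}^2+(\alpha_l-\alpha_{l'})^2\big)=36\,|u_l-u_{l'}|^2.$$

In both cases item 3 follows, as $6\gamma=\sqrt\delta/6$. The first bound in item 1 follows from (B1). For the second, $\|\mathbf X\|_p^p/d$ has mean at most $1$ and variance at most $v$, and $|\Psi(\mathbf X)|\le1$ whenever this quantity is at most $3/2$. $\square$

**Lemma 2:** *Every eligible class has a level. For $0\le i\le k$, we have $\operatorname{ptr}G_i\le D'I$, where $D'=\varepsilon^{-2k-2}D$. If $l$ has level $i$, then $|(I-G_i)(b_l\otimes\bar x_l)|\le2\varepsilon$.*

**Proof:** The trace of $\operatorname{ptr}P_{i+1}$ is $\operatorname{rank}P_{i+1}$. Hence $\operatorname{rank}P_i\le\operatorname{rank}P_{i+1}/D$. Starting from $\operatorname{rank}P_{k+1}\le D^{k+1}$, we obtain $\operatorname{rank}P_1\le D$. The operator $\operatorname{ptr}P_1$ is the scalar $\operatorname{rank}P_1$, so $P_0=0$. Thus $i=0$ satisfies the inequality that defines the level.

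Next, $G_i\le\varepsilon^{-2i-2}A_iA_i^*$, and
$$\operatorname{ptr}(A_iA_i^*)=(I-P_i)(\operatorname{ptr}P_{i+1})(I-P_i)\le DI.$$
This proves the second claim.

Finally, write $\bar x=\bar x_l$ and $y=|(I-P_i)\bar x^{\otimes i}|\ge\varepsilon^i$. Then
$$y\,b_l\otimes\bar x=A_i\bar x^{\otimes(i+1)}+((I-P_i)\otimes I)(I-P_{i+1})\bar x^{\otimes(i+1)}.$$
The last term is zero if $i=k$. Otherwise its norm is at most $\varepsilon^{i+1}$, by the maximality of $i$. Also $\|(I-G_i)A_i\|\le\varepsilon^{i+1}$, by the definition of $G_i$. Apply $I-G_i$ and divide by $y$. $\square$

**Lemma 3:** *For every training sample and every test case, the list has at most $32(k+1)\varepsilon^{-2k}$ members.*

**Proof:** We may assume $|z|\le1$. Fix one witness for each listed class. Take two listed classes of the same level $i$, with witnesses $u,u'$ and associated vectors $c,c'$. Label them so that $|u|\ge|u'|$. Eligibility gives $|u-u'|\ge2\gamma-2\beta\ge\gamma$. Write $Q=Q_i$.

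The operator $2G_i-I$ is an isometry. So for every unit vector $f\in K_i$,
$$\langle Q(u,u')f,f\rangle\le\frac{\langle u,u'\rangle+|u||u'|}2\le|u|^2-\frac{\gamma^2}4.$$
Differentiating $|e^{tQ(u,u')}f|^2$ in $t$ now gives
$$\|e^{TQ(u,u')}\|\le e^{T(|u|^2-\gamma^2/4)}.$$
On the other hand, by the definition of $c$, the vector $g=e^{-TQ(u,u)}c$ satisfies
$$|g|\le\min\big\{1,\ e^{-T(|u|^2-\gamma^2/8)}\big\}.$$

By (W2) for $u$, the inner product $\langle c,c'\rangle$ is within $\theta^2/8$ of
$$\langle e^{TQ(z,u)}g,c'\rangle=\langle g,e^{TQ(u,z)}c'\rangle.$$
By (W3) for $u'$, taken at $x=u$, this is within $\theta^2/8$ of $\langle g,e^{TQ(u,u')}c'\rangle$. Therefore
$$|\langle c,c'\rangle|\le\theta^2/4+e^{-T\gamma^2/8}=\theta^2/2.$$

Suppose that $L$ classes of level $i$ are listed. Summing (W1) over them gives
$$L^2\theta^2\le\Big|\sum c\Big|^2\le L+L^2\theta^2/2.$$
Hence $L\le2/\theta^2=32\varepsilon^{-2k}$. There are $k+1$ levels. $\square$

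**Lemma 4:** *Fix a training sample for which class $l$ is eligible and $|\bar x_l-u_l|\le\beta$. For an independent $\mathbf Z\sim F_l$, the probability that $l$ is not listed is $O(\sqrt{vD})$, where the constant depends only on $k$ and $\delta$.*

**Proof:** We may assume $vD\le1$. We show that $u=u_l$ is a witness with the required probability. By Lemma 1, $|u|\le1$. Let $i$ be the level of $l$, and write $G=G_i$, $Q=Q_i$, $c=c_l(u)$ and $z=u+w$. The objects $G$, $Q$ and $c$ do not depend on $w$. We work on the event $|z|\le1$, whose complement has probability at most $4v$.

Item 2 of Lemma 1 has two consequences. First, contracting one factor of a fixed tensor $g$ with $w$ gives a tensor of expected squared norm at most $v|g|^2$. To see this, expand the other factors in an orthonormal basis. In particular, for fixed $f\in K_i$,
$$E|Q(w,u)f|^2\le v|G(f\otimes u)|^2\le v|f|^2.\tag{4}$$
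Second, the covariance operator of $w$ is at most $vI$. So, by Lemma 2,
$$E|G(f\otimes w)|^2\le v\langle(\operatorname{ptr}G)f,f\rangle\le vD'|f|^2.\tag{5}$$

*Condition (W1).* By Lemma 2 and $\beta\le\varepsilon$,
$$\big\langle(|u|^2I-Q(u,u))b_l,b_l\big\rangle=|(I-G)(b_l\otimes u)|^2\le9\varepsilon^2=\gamma^2/16.$$
Markov's inequality for the spectral measure gives $\langle c,b_l\rangle=|c|^2\ge1/2$. Since $c\in K_i$,
$$\langle c,\bar x_l^{\otimes i}\rangle=|(I-P_i)\bar x_l^{\otimes i}|\,\langle c,b_l\rangle\ge2\theta.$$
Also $|u^{\otimes i}-\bar x_l^{\otimes i}|\le k\beta=\theta/2$. Next,
$$z^{\otimes i}-u^{\otimes i}=\sum_{a=1}^iz^{\otimes(a-1)}\otimes w\otimes u^{\otimes(i-a)}.$$
The inner product of $c$ with the $a$-th term is bounded in absolute value by the norm of the contraction of $c$ with $w$ in factor $a$. This norm has expectation at most $\sqrt v$. So (W1) fails with probability at most $2k\sqrt v/\theta$.

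*Condition (W2).* We use Duhamel's formula for bounded operators,
$$e^{TM}-e^{TM'}=\int_0^Te^{(T-t)M}(M-M')e^{tM'}\,dt.$$
It bounds the left side of (W2) by
$$e^T\int_0^T\big|Q(w,u)\,e^{(t-T)Q(u,u)}c\big|\,dt.$$
By (4), this has expectation at most $Te^T\sqrt v$.

*Condition (W3).* For $|x|\le1$ we have $|Q(x,w)f|\le|G(f\otimes w)|$. Duhamel's formula and the exponential series therefore bound the left side of (W3), for all such $x$, by
$$Te^T\sum_{h\ge0}\frac{T^h}{h!}M_h,\qquad\text{where } M_h=\sup_{|x|\le1}\big|G\big(Q(x,u)^hc\otimes w\big)\big|.\tag{6}$$
Fix an orthonormal basis $(e_a)$ of $H$. For $\mathbf a=(a_1,\dots,a_h)$, put
$$c_{\mathbf a}=Q(e_{a_h},u)\cdots Q(e_{a_1},u)c.$$
For every $f\in K_i$ we have $\sum_a|Q(e_a,u)f|^2=|G(f\otimes u)|^2\le|f|^2$. By induction, $\sum_{\mathbf a}|c_{\mathbf a}|^2\le1$.

Now $Q(x,u)^hc=\sum_{\mathbf a}x_{a_1}\cdots x_{a_h}c_{\mathbf a}$, and the squares of these coefficients sum to at most one. The Cauchy–Schwarz inequality and (5) give
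$$EM_h^2\le\sum_{\mathbf a}E|G(c_{\mathbf a}\otimes w)|^2\le vD'.$$
So the bound in (6) has expectation at most $Te^{2T}\sqrt{vD'}$. Applying Markov's inequality to the bounds for (W2) and (W3) completes the proof. $\square$

**Proof of Theorem 3:** Since $\varepsilon^{-2}=432^2/\delta$, both $n_0$ and the bound in Lemma 3 are at most $(C/\delta)^k$ with $C=600\cdot432^2$.

The rule is invariant under orthogonal maps of $H$. It therefore depends only on the inner products of the embedded observations, and by Lemma 1 only on their norms and distances.

Call class $l$ *good* if $|\bar x_l|\le1$ and $|\bar x_l-u_l|\le\beta$. Let $w_1,\dots,w_{n_0}$ be its centered embedded training observations. With probability $1-O(v)$, all $n_0$ embedded observations have norm at most one. In that case $|\bar x_l|\le1$ and
$$|\bar x_l-u_l|^2\le\frac4{n_0}+\frac1{n_0^2}\sum_{a\ne a'}\langle w_a,w_{a'}\rangle.$$
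Since $E\langle w_a,w_{a'}\rangle^2\le v$ and $\beta^2\ge9/n_0$, each class is good with probability $1-O(v)$.

The sample means of two good classes are at least $6\gamma-2\beta>4\gamma$ apart. So a good class can be made ineligible only by a class that is not good, and each class that is not good affects at most one good class. The expected fraction of classes that are both good and eligible is thus $1-O(v)$.

The true class is uniform and independent of the training sample. By Lemma 4, the list misses it with probability
$$O\big(v+\sqrt{vD}\big)=O\Big(\sqrt{J^{1/(k+1)}/d}\Big)\to0,$$
where the constants depend only on $k$, $\delta$ and $\kappa$. $\square$

**Proof of the Corollary:** For (a), sufficiency follows from the uniform bounds in the proof of Theorem 1(a), using two observations per class. If $J\ne o(d)$, apply Theorem 2(b) along a subsequence on which $J\ge ad$.

Part (b) follows from Theorem 3, and from Theorem 2(a) with $L=1$.

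For (c), apply Theorem 2(a) with $k\to\infty$ so slowly that $(d/\delta^2)^k\le J$ and $k\log(d/\delta^2)\le d/800$. $\square$
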